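\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ddim}{\mathsf{ddim}}
\newcommand{\E}{\mathbb{E}}

\title{Global Coresets for Robust Wasserstein Barycenter:\\ The Algorithm and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{robust Wasserstein barycenter problem} (RWB) asks for a measure that is close, in the $z$-Wasserstein sense, to $m$ given measures with $n$ atoms each, when a fraction of every input may be discarded. Wang, Huang, Yang and Zhang gave a coreset of size $\Ot(nD/\epsilon^2)$ for free-support RWB, where $D$ is a dimension parameter. Their coreset is \emph{local}: it is valid within distance $H$ of an anchor solution of cost $H^z$. We remove this restriction. For $z=1$, the same size $\Ot(nD/\epsilon^2)$ suffices for a \emph{global} coreset, which preserves the cost of every solution with $n$ atoms. For $z>1$ and any radius $r\in[H,\infty]$, we obtain size $\Ot(\min\{(r/H)^z,n\}\cdot nD/\epsilon^2)$. We also show that this dependence on $r$ and $n$ is nearly optimal. In particular, global coresets have nearly linear size for $z=1$, but need nearly quadratic size for every $z>1$.
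\end{abstract}

\section{Introduction}

A \emph{Wasserstein barycenter} \cite{AC} summarizes probability measures $\mu^1,\dots,\mu^m$ by one measure $\nu$ of least average transport cost. A little mass placed far away can move it arbitrarily. The \emph{robust Wasserstein barycenter problem} (RWB) of Wang, Huang, Yang and Zhang \cite{WHYZ} therefore uses the distance of Nietert et al.\ \cite{NGC}, under which each input may drop a mass $\zeta$ of outliers.

A \emph{coreset} replaces the inputs by a small weighted subset with nearly the same objective. The main theorem of \cite{WHYZ} starts from a constant-factor solution $\tilde\nu$ of cost $H^z$. It gives a coreset of size $\Ot(nD/\epsilon^2)$ that is valid for the solutions with $W_z(\nu,\tilde\nu)\le H$. Here $n$ bounds the number of atoms, and $D$ is the doubling dimension, capped at $\epsilon^{-2}$ in Euclidean space. Nothing is guaranteed outside this ball. Hence the coreset must be rebuilt from the full data whenever an algorithm leaves the ball, and the theorem does not control an unconstrained minimizer of the coreset objective.

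The obstacle to a global guarantee is that the discarded mass depends on $\nu$. An input may have cost zero at the anchor and carry almost the whole objective at another solution. The distance to the anchor therefore does not determine the importance of an input.

\paragraph{Contributions:} We give coresets for every radius $r\ge H$, including $r=\infty$.
\begin{center}
\begin{tabular}{llll}
\toprule
 & power & radius & size\\
\midrule
\cite{WHYZ} & $z\ge1$ & $H$ & $\Ot(nD/\epsilon^2)$\\
Theorem \ref{thm:main} & $z=1$ & $\infty$ & $\Ot(nD/\epsilon^2)$\\
Theorem \ref{thm:main} & $z>1$ & any $r\in[H,\infty]$ & $\Ot(\min\{(r/H)^z,n\}\cdot nD/\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{center}
\begin{itemize}
\item First, we show that RWB has total sensitivity $\Ot(n)$ for every $z$, in every metric space. For $z>1$, the sampling probabilities come from a few linear programs. This gives the last row.
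\item Second, for $z=1$ we avoid multiplying the total sensitivity by the dimension $nD$ of the solution space. We show that $\Ot(M)$ bits about a solution determine its cost for all inputs, with an error that decays as $M^{-1/2}$. Chaining then gives a global coreset whose size matches the local one up to logarithms.
\item Third, we prove that this saving is impossible for $z>1$. For every $\delta>0$, size $\min\{(r/H)^z,n\}\cdot n^{1-\delta}$ is necessary, even when $D/\epsilon$ is polylogarithmic in $n$ (Theorem \ref{thm:lb}). As in \cite{WHYZ}, our $\Ot$ hides logarithms of $R/H$, where $R$ is the diameter. Some such factor is unavoidable: global coresets need size $\Omega(n\log(R/H))$ on the line (Theorem \ref{thm:lb2}).
\end{itemize}

\subsection{Other Related Works}

\paragraph{Wasserstein barycenter:} Without outliers the distance is a metric, and global coresets are known. Izzo et al.\ \cite{ISZ} obtained size $\mathrm{poly}(n,d)/\epsilon^2$ in $\mathbb R^d$. Braverman et al.\ \cite{BCJ} obtained $\Ot(nd/\epsilon^2)$ for the median of uniform $n$-point measures. Yang and Ding \cite{YD} gave approximation algorithms for sparse barycenters with outliers. We know of no earlier global coreset that reduces the number of inputs of RWB.

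\paragraph{Coresets:} We use sensitivity sampling \cite{LS,FL}, analyzed by symmetrization and chaining in the manner of \cite{Rud,JLLS}. For $\zeta$ near $1$ and a one-atom solution, RWB becomes the one-center case of the sets clustering problem of Jubran et al.\ \cite{JTMF}. Prabhu et al.\ \cite{PSSW} recently analyzed coresets for capacitated clustering through the transport dual. They compress one measure against all capacity patterns, whereas we select among many capacity patterns. Our Lemma \ref{lem:sketch} also preserves dual values by sampling.

\section{Preliminaries}

\paragraph{Notations:} Let $(\X,d)$ be a metric space of diameter $R$, let $z\ge1$ be a constant, and let $0\le\zeta<1$. All measures are finitely supported. We write $|\mu|$ for total mass, $\ip{\phi}{\mu}$ for $\int\phi\,d\mu$, and $\pi_1,\pi_2$ for the marginals of a plan $\pi$. The $z$-Wasserstein distance is $W_z$, and $\mathcal P_n$ is the set of probability measures with at most $n$ atoms. The input is $\Q=\{\mu^l\}_{l\in[m]}\subseteq\mathcal P_n$, with supports $X^l$ and positive weights $\omega_l$ of sum $1$.

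\begin{definition}[RWB \cite{WHYZ}]
For a probability measure $\nu$, put
\[
f_l(\nu)=\min\Big\{W_z^z(\mu,\nu):\ 0\le\mu\le\frac{\mu^l}{1-\zeta},\ |\mu|=1\Big\},
\qquad F(\nu)=\sum_l\omega_lf_l(\nu).
\]
Free-support RWB is the problem of minimizing $F$ over $\mathcal P_n$.
\end{definition}

As in \cite{WHYZ}, we are given an $O(1)$-approximate solution $\tilde\nu\in\mathcal P_n$, called the \emph{anchor}; that paper shows how to compute one. We put $H=F(\tilde\nu)^{1/z}$ and assume $H>0$.

\begin{definition}[Coreset]
Let $\cD_r=\{\nu\in\mathcal P_n:W_z(\nu,\tilde\nu)\le r\}$. A set $\cS\subseteq[m]$ with weights $\tau_l\ge0$ of sum $1$ is an \emph{$\epsilon$-coreset of radius $r$} if
\[
\Big|\sum_{l\in\cS}\tau_lf_l(\nu)-F(\nu)\Big|\le\epsilon F(\nu)\qquad\text{for all }\nu\in\cD_r .
\]
It is \emph{global} if $r=\infty$.
\end{definition}

Let $\ddim\ge1$ bound the doubling dimension of $\X$. Set $D=\ddim$ in general, and $D=\min\{\ddim,\epsilon^{-2}\}$ if $\X$ is a subset of a Euclidean space. Put
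\[
J=\lceil\log_2(R^z/H^z)\rceil,\qquad L=\lceil\log_2(4nR^z/H^z)\rceil .
\]
We write $a\lesssim b$ for $a\le L^{O(1)}b$. The notation $\Ot$ hides powers of $L$, $\log(1/\epsilon)$ and $\log(1/\eta)$, where $\eta$ is the failure probability. Constants may depend on $z$ and on the approximation ratio of the anchor. In the upper bounds they do not depend on $m$ or $\zeta$.

\paragraph{Organization:} Section \ref{sec:model} reduces the model to a fixed support. Section \ref{sec:alg} constructs and analyzes the coreset. Section \ref{sec:lb} proves the lower bounds. The lemmas are proved in the Appendix.

\section{Model Reduction}\label{sec:model}

\subsection{Transport with Capacities}

Define capacities $c^l(x)=\min\{1,\mu^l(x)/(1-\zeta)\}$, so that $1\le|c^l|\le n$. Then
\[
f_l(\nu)=\min\{\ip{d^z}{\pi}:\ \pi\ge0,\ \pi_1=\nu,\ \pi_2\le c^l\}.
\]
Since $f_l^{1/z}$ is the $W_z$-distance to a set, both $f_l^{1/z}$ and $F^{1/z}$ are $1$-Lipschitz for $W_z$. Every $\nu$ has an index $l$ with $f_l(\nu)\le F(\nu)$, so it lies within $F(\nu)^{1/z}$ of a member of $\mathcal P_n$. That member has cost at most $2^zF(\nu)$. Hence
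\begin{equation}\label{eq:floor}
F(\nu)=\Omega(H^z)\qquad\text{for every probability measure }\nu .
\end{equation}
Let $\Lip$ be the set of $1$-Lipschitz functions $\X\to[0,R]$. For $z=1$, linear programming duality gives
\begin{equation}\label{eq:KR}
f_l(\nu)=\max\{\ip{\phi}{\nu-c^l}:\ \phi\ge0,\ \phi\text{ is $1$-Lipschitz}\}.
\end{equation}
Subtracting $\inf\phi$ does not decrease the objective, so the maximum is attained in $\Lip$.

\subsection{From Free Support to Fixed Support}

Up to a constant factor, a single set of $2n$ points supports all solutions.

\begin{lemma}\label{lem:Z}
One can compute in polynomial time a set $Z$ of at most $2n$ points with the following property. If $\nu^Z$ is obtained from a probability measure $\nu$ by moving each atom to a nearest point of $Z$, then $W_z(\nu,\nu^Z)\le9F(\nu)^{1/z}$.
\end{lemma}

In particular $F(\nu^Z)\le10^zF(\nu)$. For $s\ge1$, the Lipschitz property then gives
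\begin{equation}\label{eq:transfer}
f_l\le sF\text{ for all probability measures on }Z\quad\Longrightarrow\quad f_l\le19^zsF\text{ everywhere.}
\end{equation}

For $z=1$ we also need a multiscale decomposition around $Z$. It is obtained by standard ball carving \cite{AP}; see \cite{LN} for Lipschitz partitions of unity.

\begin{lemma}\label{lem:pou}
For each $h>0$, one can compute in polynomial time a partition $\mathcal C_h$ of $Z$, points $y_C\in C$, and functions $\chi_C:\X\to[0,1]$ for $C\in\mathcal C_h$, such that:
\begin{enumerate}
\item[(i)] $\sum_C\chi_C\le1$, with equality on $Z$, and at most $L$ terms are nonzero at each point;
\item[(ii)] $\chi_C(x)>0$ implies $d(x,y_C)\le h$;
\item[(iii)] $\sum_C|\chi_C(x)-\chi_C(x')|\le8L^2d(x,x')/h$.
\end{enumerate}
\end{lemma}

We use the scales $h=H,2H,\dots,2^LH$. A \emph{cell} of scale $h_e=h<2^LH$ is a pair $e=(C,C')\in\mathcal C_h\times\mathcal C_{2h}$ such that $\chi_e:=\chi_C\chi_{C'}$ is nonzero somewhere on $Z$. Put $y_e=y_C$ and $y_e'=y_{C'}$, so that $d(y_e,y'_e)\le3h$. The set $E$ of cells has size at most $2nL^3$. For every set $E'$ of cells of one scale $h$,
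\begin{equation}\label{eq:cells}
h\sum_{e\in E'}\chi_e\ \text{ is $12L^2$-Lipschitz and takes values in }[0,h].
\end{equation}

\section{Coresets for Free-support Robust Wasserstein Barycenter}\label{sec:alg}

\subsection{Algorithm for Constructing Coresets}

The algorithm samples the inputs according to scores, which we now define.

\paragraph{Scores for $z>1$:} For $\lambda>0$ and $K\ge1$, consider the following linear program in the variables $\phi_k:Z\to[0,\lambda]$ and $\psi_k:X^k\to\mathbb R_+$, $k\in[m]$:
\begin{equation}\label{eq:LP}
\begin{aligned}
\min\ \sum_k\omega_k\ip{\psi_k}{c^k}\qquad\text{s.t.}\quad
&\phi_k(w)-\psi_k(x)\le d(w,x)^z&&(k\in[m],\ w\in Z,\ x\in X^k),\\
&\textstyle\sum_k\omega_k\phi_k(w)=\lambda/K&&(w\in Z).
\end{aligned}
\end{equation}
Fix an optimal solution. Call $l$ \emph{critical} for $(\lambda,K)$ if $\phi_l(w)=\lambda$ for some $w$. By Markov's inequality, the critical inputs have total weight at most $2n/K$.

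Let $\theta=1/(12L^2)$. Choose $1\le C_0=O(\theta^{1-z})$ such that
\begin{equation}\label{eq:tri}
(a+b)^z\le(1+\theta)a^z+C_0b^z\qquad(a,b\ge0),
\end{equation}
and put $C_1=2+3\cdot2^{z-1}C_0L$. Let $K_l$ be the least $K\in\{1,2,4,\dots,2^{J-1}\}$ such that $l$ is critical for none of the pairs $(2^jH^z/C_1,K)$, $0\le j<J$. If there is no such $K$, let $K_l=2^J$. Summing over powers of two,
\begin{equation}\label{eq:sumK}
\sum_l\omega_lK_l=1+\sum_{K<2^J}K\sum_{l:K_l>K}\omega_l\le1+2nJ^2.
\end{equation}

\paragraph{Scores for $z=1$:} For each cell, we rank the inputs by their capacity there. Let $\omega_{le}$ be the total weight of the inputs $k$ with $\ip{\chi_e}{c^k}\le\ip{\chi_e}{c^l}$, and let $\xi=2^{-L}/|E|$. Define
\[
B_l=n+\sum_{e\in E}\frac1{\omega_{le}+\xi}.
\]
For each $e$ we have $\sum_l\omega_l/(\omega_{le}+\xi)\le\int_0^1dx/(x+\xi)$. Thus $\sum_l\omega_lB_l\lesssim n$.

\begin{algorithm}[h]
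\caption{Coreset of radius $r$ for free-support RWB}\label{alg}
\begin{algorithmic}[1]
\STATE If $z=1$, take $s_l$ proportional to $B_l$.
\STATE If $z>1$ and $(r/H)^z\ge n$, take $s_l$ proportional to $K_l$.
\STATE If $z>1$ and $(r/H)^z<n$, take $s_l$ proportional to $f_l(\tilde\nu)+r^z$.
\STATE Let $S=\sum_l\omega_ls_l$. Draw $l_1,\dots,l_\Gamma$ independently, choosing $l$ with probability $\omega_ls_l/S$.
\STATE Give the $i$-th draw weight $S/(\Gamma s_{l_i})$, and rescale the weights to have sum $1$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:main}
Let $0<\epsilon,\eta<1/2$ and $r\in[H,\infty]$. Put $\kappa=1$ if $z=1$, and $\kappa=\min\{(r/H)^z,n\}$ if $z>1$. For a suitable
\[
\Gamma=\Ot\big(\kappa\cdot nD/\epsilon^2\big),
\]
Algorithm \ref{alg} runs in polynomial time and returns an $\epsilon$-coreset of radius $r$ with probability at least $1-\eta$.
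\end{theorem}

\begin{remark}
(i) The case $r=H$ is the coreset theorem of \cite{WHYZ}, up to the powers of the hidden logarithms.
(ii) For $r=\infty$, every $\alpha$-approximate solution on the coreset is $\frac{1+\epsilon}{1-\epsilon}\alpha$-approximate on $\Q$, and the coreset never has to be rebuilt.
\end{remark}

The proof uses three lemmas. The first, together with \eqref{eq:sumK}, bounds the total sensitivity by $O(nL^{2z+2})$.

\begin{lemma}\label{lem:sens}
Every probability measure $\nu$ satisfies $f_l(\nu)=O(L^{2z}K_l)\,F(\nu)$ for all $l$.
\end{lemma}

The second says that, for $z=1$, unlimited capacity at $k$ well-chosen points improves the sensitivity bound of every input by a factor $k$.

\begin{lemma}\label{lem:heavy}
Let $z=1$. For a suitable factor $\Lambda=L^{O(1)}$, put $s_l^0=\Lambda B_l\ge n$. Every probability measure $\nu$ on $Z$ has sets $\emptyset=A_1\subseteq A_2\subseteq\dots\subseteq A_n\subseteq Z$ with $|A_k|<k$ such that
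\[
\ip{\psi}{\nu-c^l}\le s^0_lF(\nu)/k\qquad\text{for all $l$ and all $\psi\in\Lip$ vanishing on }A_k .
\]
In particular, $f_l(\nu)\le s_l^0F(\nu)$.
\end{lemma}

The third gives short descriptions of solutions.

\begin{lemma}\label{lem:chain}
Let $z=1$, $t\ge H$ and $I=\lfloor\log_2n\rfloor$. The set $\{\nu\in\mathcal P_n:F(\nu)\le t\}$ has nested partitions $\cA_0,\dots,\cA_I$ with $\log|\cA_j|\lesssim2^j$ such that, for $\nu,\nu'$ in one part of $\cA_j$ and all $l$,
\[
(f_l(\nu)-f_l(\nu'))^2\lesssim2^{-j}s^0_l\,t\,\big(f_l(\nu)+f_l(\nu')\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to obtain error $O(\epsilon)$ for small $\epsilon$. The algorithm is invariant under scaling the scores. Scale them so that $s_l\ge1$ and $f_l\le s_lF$ on $\cD_r$, as follows. For $z=1$, take $s_l=19s_l^0$ and use \eqref{eq:transfer}; then $S\lesssim n$. For $z>1$, use either Lemma \ref{lem:sens}, or \eqref{eq:floor} and $f_l(\nu)\le2^{z-1}(f_l(\tilde\nu)+r^z)$; then $S\lesssim\kappa$.

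Put $\hat f_l=Sf_l/s_l$ and $\hat F=\Gamma^{-1}\sum_i\hat f_{l_i}$. The total weight before rescaling is an average of independent variables in $[0,S]$ with mean $1$. By the Chernoff bound, it is $1\pm\epsilon$ with probability $1-\eta/2$. For $t=2^jH^z$, $0\le j\le J$, let
\[
\cN_t=\{\nu\in\cD_r:F(\nu)\le t\},\qquad Y=\sup_{\cN_t}|\hat F-F|,\qquad \hat t=\sup_{\cN_t}\hat F\le t+Y.
\]
By \eqref{eq:floor}, it is enough to show for each $t$ that $Y=O(\epsilon t)$ with probability $1-\eta/(2J+2)$. On $\cN_t$, the variable $\hat f_{l_i}(\nu)$ lies in $[0,St]$ and has variance at most $St^2$. By Talagrand's inequality (Appendix \ref{app:pre}), it remains to prove $\E Y=O(\epsilon t)$. Symmetrization gives
\[
\E Y\le2\,\E\sup_{\nu\in\cN_t}|G_\nu|,\qquad G_\nu=\frac1\Gamma\sum_i\varsigma_i\hat f_{l_i}(\nu),
\]
with independent uniform signs $\varsigma_i$. We condition on the sample.

\textbf{Discretize the solution space:} Split $\X$ into $(R/\epsilon H)^{O(\ddim)}$ pieces of diameter at most $\epsilon H$. Describe each atom of $\nu$ by its piece and by its mass rounded down to a multiple of $(\epsilon H/R)^z/n$. Two measures with the same description are at distance $O(\epsilon H)$. Choosing one member of $\cN_t$ for each description that occurs gives a set $\cN\subseteq\cN_t$ with $\log|\cN|=\Ot(n\cdot\ddim)$. Every $\nu\in\cN_t$ then has a $\nu'\in\cN$ with
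\begin{equation}\label{eq:net}
|f_l(\nu)-f_l(\nu')|=O(\epsilon)(f_l(\nu)+H^z)\qquad\text{for every sampled }l.
\end{equation}
In the Euclidean case we may first apply a terminal embedding for the at most $n\Gamma$ sampled atoms. Its image has dimension $O(\epsilon^{-2}\log(n\Gamma))$ and diameter $O(R)$, and it changes each sampled $f_l$ by a factor $1+O(\epsilon)$. Describing the images of the solutions also gives \eqref{eq:net}. So we may assume $\log|\cN|=\Ot(nD)$. Passing from $\cN_t$ to $\cN$ changes $\E\sup|G_\nu|$ by $O(\epsilon)(t+\E Y)$.

\textbf{Bound the error on the net:} Each $G_\nu$ is subgaussian with variance proxy $\Gamma^{-2}\sum_i\hat f_{l_i}(\nu)^2\le St\hat t/\Gamma$. For $z>1$, the maximal inequality gives
\[
\E_\varsigma\max_{\cN}|G_\nu|\le\sqrt{\Ot(nD)\,St\hat t/\Gamma}\le\epsilon\sqrt{t\hat t}.
\]
For $z=1$, restrict the partitions of Lemma \ref{lem:chain} to $\cN$ and fix a representative of each part. Let $\nu_j$ represent the part of $\cA_j$ containing $\nu$, and let $\nu_{I+1}=\nu$. Then
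\[
G_\nu=G_{\nu_0}+\sum_{j=0}^I(G_{\nu_{j+1}}-G_{\nu_j}).
\]
There are $\exp(L^{O(1)})$ choices of $\nu_0$. The $j$-th difference has variance proxy $\lesssim2^{-j}St\hat t/\Gamma$. It has $\exp(2^jL^{O(1)})$ choices for $j<I$, and $\exp(\Ot(2^ID))$ choices for $j=I$. Applying the maximal inequality to each term gives
\[
\E_\varsigma\max_{\cN}|G_\nu|\le\sqrt{\Ot(D)\,St\hat t/\Gamma}\le\epsilon\sqrt{t\hat t}.
\]
In both cases $\E Y\le O(\epsilon)(t+\E Y)$. As $Y\le St$, this yields $\E Y=O(\epsilon t)$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

In this section $\zeta\in(0,1)$ is any constant. Both bounds hold even if the coreset weights are arbitrary real numbers.

\begin{theorem}\label{thm:lb}
Fix $z>1$ and $\delta\in(0,1)$. Let $n$ be large, $1\le\kappa\le n$, and $\epsilon=(\log_2n)^{-8/\delta}$. There is an instance on $\mathrm{poly}(n)$ Euclidean points, with $R/H\le\mathrm{poly}(n)$, for which every $\epsilon$-coreset of radius at least $\kappa^{1/z}H$ has size at least $\kappa n^{1-\delta}$.
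\end{theorem}

These instances have $\ddim=O(\log n)$, so Theorem \ref{thm:main} gives size $\Ot(\kappa n)$ for them at radius $\kappa^{1/z}H$. The proof uses the fact that, for $z>1$, two short moves can be cheaper than one long move. One misplaced atom can therefore displace many others. This lets a solution switch on any one of $\Omega(\kappa)$ groups of inputs, which all share the same atoms. Within a group we use the Reed--Muller line identity, familiar from locally decodable codes and from Szemer\'edi's theorem with random differences \cite{Alt,BDG}.

\begin{proof}
\textbf{Polynomials:} Take a prime $p$ between $(\log_2n)^{2/\delta}$ and twice that value. Let $N=p^q$ be the largest power of $p$ not exceeding $n/4$. The monomials of degree $p-1$ are linearly independent as functions on $\mathbb F_p^q$. Hence there is a set $V\subseteq\mathbb F_p^q\setminus\{0\}$ on which homogeneous polynomials of degree $p-1$ take arbitrary values, with
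\[
|V|=\binom{p+q-2}{q-1}\ge(p/q)^{q-1}\ge\Big(\frac n{4p^2}\Big)^{1-\delta/2}\ge16n^{1-\delta}.
\]
The sum $\sum_{t\in\mathbb F_p}t^k$ is $0$ for $0\le k<p-1$ and $-1$ for $k=p-1$. So each such polynomial $P$ satisfies
\begin{equation}\label{eq:RM}
\sum_{t\in\mathbb F_p}P(u+tv)=-P(v).
\end{equation}

\textbf{Points:} Let $K=\lfloor\min\{\kappa,n/4\}\rfloor\ge\kappa/8$. Take orthonormal vectors $g,g',g_0,\dots,g_{K+1}$ and $x_u$, $u\in\mathbb F_p^q$. For affine lines $\ell\subset\mathbb F_p^q$ and $0\le i\le K+1$, define
\[
w_\ell=g+p^{-1/2}\sum_{u\in\ell}x_u,\qquad w_*=g+g',\qquad o_i=-ag+2ag_i .
\]
The cost $d^z$ from $x_u$ to $w_\ell$ is $\gamma_0=(3-2/\sqrt p)^{z/2}$ if $u\in\ell$. Its cost to every other $w$-point is $\gamma_1=3^{z/2}$. Thus $\gamma:=\gamma_1-\gamma_0=\Theta(p^{-1/2})$. The squared distances from $o_i$ to the $x$-points, the $w$-points and the other $o$-points are $5a^2+1$, $5a^2+2a+2$ and $8a^2$. Put $\gamma_2=(5a^2+1)^{z/2}$. Since $z>1$, we can fix a constant $a\ge1$ such that
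\begin{equation}\label{eq:detour}
\min\{5a^2+2a+2,\ 8a^2\}^{z/2}\ge\gamma_2+\gamma_1 .
\end{equation}

\textbf{Inputs:} Let $B=2pN$ and $\iota=\zeta/(B(K+2))$. For $i\in[K]$ and $v\in V$, let $\mu^{i,v}/(1-\zeta)$ have
\begin{itemize}
\item mass $2p\iota$ at every $x_u$;
\item mass $p^2\iota$ at $w_\ell$, for every line $\ell$ of direction $v$;
\item mass $B\iota$ at $w_*$, and at $o_{i'}$ for every $i'\in[K]\setminus\{i\}$;
\item its remaining mass, which is at least $1$, at $o_0$.
\end{itemize}
Each input has at most $n$ atoms. Add the input $\mu^0=\delta_{o_{K+1}}$ with weight $\omega_0=2B\iota/K\le2/3$, and give the other inputs equal weights. The anchor is $\tilde\nu=\delta_{o_0}$, so $H^z=\omega_0(8a^2)^{z/2}$. As $f_{i,v}(\mu^0)\ge1$, every $\nu$ has either $f_0(\nu)\ge2^{-z}$, or $f_{i,v}(\nu)\ge2^{-z}$ for all $(i,v)$. So the anchor is $O(1)$-approximate.

\textbf{Solutions:} Fix $i\in[K]$ and $b:\mathbb F_p^q\to[0,2p]$, and write $b(\ell)=\sum_{u\in\ell}b(u)$. Let $\nu$ have mass $B\iota$ at $o_i$, mass $b(u)\iota$ at each $x_u$, and the rest at $o_0$. Then $W_z^z(\nu,\tilde\nu)\le KH^z$, and $f_{i',v}(\nu)=0$ for $i'\ne i$. We claim that
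\begin{equation}\label{eq:cost}
f_{i,v}(\nu)=\iota\Big(B\gamma_2+\gamma_0\sum_ub(u)+\gamma\sum_{\ell\parallel v}(b(\ell)-p^2)_+\Big).
\end{equation}
For the upper bound, fill the points $x_u$ from $o_i$. Send the mass of $\nu$ at $x_u$ to $w_{\ell(u)}$, where $\ell(u)$ is the line through $u$ of direction $v$, and send any overflow to $w_*$.

For the lower bound, let $\beta(x_u)=\gamma_1$, let $\beta(w_\ell)=\gamma$ if $b(\ell)>p^2$, and let $\beta=0$ elsewhere. Let $\alpha(o_i)=\gamma_2+\gamma_1$, $\alpha(x_u)=\gamma_0+\beta(w_{\ell(u)})$ and $\alpha(o_0)=0$. By \eqref{eq:detour}, $\alpha(y)-\beta(x)\le d(y,x)^z$ for all atoms $y$ of $\nu$ and $x$ of $\mu^{i,v}$. The dual value $\ip\alpha\nu-\ip\beta{c^{i,v}}$ equals the right side of \eqref{eq:cost}. This proves the claim, and it follows that $F(\nu)=O(B\iota/K)$.

\textbf{A small coreset fails:} Suppose that, for some $i$, the coreset contains at most half of the inputs $(i,v)$. Choose $P$ with $P(v)=1$ for these $v$, and $P(v)=0$ on the rest of $V$. Read its values in $\{0,\dots,p-1\}$. For $0\le j\le p^2+1$, let $\nu_j$ be the solution with $b(u)=P(u)+j/p$. Define
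\[
\mathcal L(f)=\sum_{j\in\{p,2p,\dots,p^2\}}\big(f(\nu_{j-1})-2f(\nu_j)+f(\nu_{j+1})\big).
\]
This functional annihilates terms that are affine in $j$, including $f_0$. For an integer $0\le\Sigma\le p(p-1)$, it maps $(\Sigma+j-p^2)_+$ to $1$ if $p$ divides $\Sigma$, and to $0$ otherwise. By \eqref{eq:RM} and \eqref{eq:cost}, $\mathcal L(f_{i,v})$ equals $\iota\gamma N/p$ if $P(v)=0$, and $0$ otherwise.

Thus $\mathcal L$ vanishes on the coreset objective, while $\mathcal L(F)\ge\iota\gamma N/(6Kp)$. The coreset property bounds this difference by $4p\epsilon\cdot O(B\iota/K)$. Hence $\epsilon=\Omega(p^{-7/2})$, which is false for large $n$. The coreset therefore has size at least $K|V|/2\ge\kappa n^{1-\delta}$.
\end{proof}

The next bound shows that the linear dependence on $n$ for $z=1$ is optimal. It also shows that no bound in terms of $n$, $D$ and $\epsilon$ alone is possible.

\begin{theorem}\label{thm:lb2}
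Let $z\ge1$, $\epsilon<1/20$, and let $n\ge2$ and $T\ge\log_2n$ be integers. There is an instance on the line with $\log(R/H)=\Theta(T)$ for which every global $\epsilon$-coreset has size at least $(n-1)T$.
\end{theorem}

\begin{proof}
Let $\X=\{0,\dots,n\}$ and $\iota=\zeta/(2n(T+1))$. For $i\in[n-1]$ and $j\in[T]$, let $\mu^{i,j}/(1-\zeta)$ have mass $j\iota$ at $i$, mass $(T+1)\iota$ at the other points of $[n-1]$, and the rest at $0$. Before normalization, give it weight $2^j$. Add the input $\delta_n$ with weight $\iota n^{-z}$. Since $f_{i,j}(\delta_n)\ge n^z/2$, the anchor $\delta_0$ is $O(1)$-approximate as above, and $\log(R/H)=\Theta(T)$.

Fix $i$, and let $\nu_b=b\iota\delta_i+(1-b\iota)\delta_0$ for $0\le b\le T+1$. Then $f_{i,j}(\nu_b)=\iota(b-j)_+$, the inputs $(i',j)$ with $i'\ne i$ cost nothing, and the cost of $\delta_n$ is affine in $b$. With the unnormalized weights, $F(\nu_b)\le5\iota2^j$ for $b\le j+1$, and the second difference of $F(\nu_b)$ at $b=j$ is $\iota2^j$. If the coreset omits $(i,j)$, its second difference there is $0$. This forces $\iota2^j\le20\epsilon\iota2^j$, a contradiction.
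\end{proof}

\section{Conclusion and future work}

Free-support RWB has global coresets, and the optimal exponent of $n$ is $1$ for $z=1$ and $2$ for $z>1$. Our nearly quadratic lower bound needs inverse polylogarithmic $\epsilon$, and the case of constant $\epsilon$ remains open. We have not optimized the logarithms, and we do not claim that the joint dependence on $n$, $D$ and $\epsilon$ is tight.

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Other preliminaries}\label{app:pre}

We use the following known results.
\begin{itemize}
\item \emph{Maximal inequality} \cite{BLM}. The expected maximum absolute value of $N$ centered subgaussian variables with variance proxy $v$ is at most $\sqrt{2v\ln(2N)}$.
\item \emph{Talagrand's inequality} \cite[Chapter 12]{BLM}. Consider a separable class of functions with values in $[0,b]$ and variances at most $v$. Let $Y$ be the largest absolute deviation of a mean of $\Gamma$ independent samples from its expectation. With probability $1-\eta$, we have $Y\le2\E Y+O(\sqrt{v\ln(1/\eta)/\Gamma}+b\ln(1/\eta)/\Gamma)$.
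\item \emph{Terminal embeddings} \cite{NN}. For a finite subset $T$ of a Euclidean space, there is a map $\Pi$ of the whole space into dimension $O(\epsilon^{-2}\log(2|T|))$ such that $\|x-y\|\le\|\Pi x-\Pi y\|\le(1+\epsilon)\|x-y\|$ for all $x\in T$ and all $y$.
\end{itemize}

\section{Proofs for Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:Z}]
We use the filtering idea of Lin and Vitter \cite{LV}. The function $a(y)=(\sum_l\omega_ld(y,X^l)^z)^{1/z}$ is $1$-Lipschitz, and $\ip{a^z}{\nu}\le F(\nu)$. By Markov's inequality, the closed ball $\mathbb B(x,2a(x))$ meets $X^l$ for inputs of total weight at least $1/2$.

Scan the input atoms by increasing $a$. Put $x$ in $Z$ if its ball is disjoint from the balls already chosen. Each $X^l$ meets at most $n$ chosen balls, so $|Z|\le2n$. Every input atom $x$ has $d(x,Z)\le4a(x)$. For any $y\in\X$, its nearest input atom $x$ satisfies $d(y,x)\le a(y)$, and hence $a(x)\le2a(y)$. Therefore $d(y,Z)\le9a(y)$.
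\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pou}]
Let $\varrho=h/(2L)$. We work in rounds, each starting with the set $Y$ of unclustered points of $Z$. While $Y\neq\emptyset$, pick $y\in Y$ and the least $i\ge0$ with
\[
|Y\cap\mathbb B(y,2(i+1)\varrho)|\le2\,|Y\cap\mathbb B(y,2i\varrho)|.
\]
Then $i\le L-1$. Make the smaller set a cluster $C$ with $y_C=y$, and delete the larger set from $Y$.

A round clusters at least half of its points, so there are at most $L$ rounds. Clusters of one round are more than $2\varrho$ apart. Hence at most $L$ of the functions $g_C=(1-d(\cdot,C)/\varrho)_+$ are nonzero at any point, and $x\mapsto(g_C(x))_C$ is $(2L/\varrho)$-Lipschitz into $\ell_1$. Put $\chi_C=g_C/\max\{1,\sum_{C'}g_{C'}\}$. This normalization is $2$-Lipschitz in $\ell_1$, and (i)--(iii) follow.
\end{proof}

\section{Proofs for Section \ref{sec:alg}}

\subsection{Sensitivities}

Replacing the equalities in \eqref{eq:LP} by ``$\ge$'' does not change the optimum, because the $\phi_k$ can be lowered. Complementary slackness therefore gives a measure $\rho\ge0$ on $Z$, and plans $\pi^k\ge0$ on $Z\times X^k$, with these properties:
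\begin{enumerate}
\item[(a)] $\phi_k(w)-\psi_k(x)=d(w,x)^z$ whenever $\pi^k(w,x)>0$;
\item[(b)] $\pi^k_2\le c^k$, with equality where $\psi_k>0$;
\item[(c)] $\pi^k_1\le\rho$ where $\phi_k>0$, and $\pi^k_1\ge\rho$ where $\phi_k<\lambda$.
\end{enumerate}
Here $\omega_k\pi^k$ and $\rho$ are the multipliers of the two families of constraints. We first show that $\rho$ approximately dominates every solution of small cost.

\begin{lemma}\label{lem:dom}
Let $A,B:Z\to[0,1]$ satisfy $A(y)\le B(w)\exp(2^{1-z}d(y,w)^z/\lambda)$ for all $y,w\in Z$. Then $\ip A\nu\le\ip B\rho+2KF(\nu)/\lambda$ for every probability measure $\nu$ on $Z$.
\end{lemma}

\begin{proof}
Put $G(x)=\max_{y\in Z}A(y)\exp(-d(y,x)^z/\lambda)\in[0,1]$. Then $A(y)\le G(x)+d(y,x)^z/\lambda$, so
\[
\phi_k(y)A(y)\le\psi_k(x)G(x)+2d(y,x)^z\qquad(y\in Z,\ x\in X^k).
\]
Integrating against an optimal plan for $f_k(\nu)$ gives $\ip{\phi_kA}{\nu}\le\ip{\psi_kG}{c^k}+2f_k(\nu)$.

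Since $2^{1-z}d(y,w)^z\le d(y,x)^z+d(x,w)^z$, we also have $G(x)\le B(w)\exp(d(w,x)^z/\lambda)$. On the support of $\pi^k$, property (a) and $\phi_k\le\lambda$ give $\psi_k(x)\le\phi_k(w)\exp(-d(w,x)^z/\lambda)$. So $\psi_k(x)G(x)\le\phi_k(w)B(w)$ there. By (b) and (c), $\ip{\psi_kG}{c^k}\le\ip{\phi_kB}{\rho}$. Now average over $k$ and use $\sum_k\omega_k\phi_k=\lambda/K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sens}]
By \eqref{eq:transfer}, we may assume that $\nu$ is supported on $Z$. If $K_l=2^J$, then $f_l(\nu)\le R^z\le K_lH^z$, and \eqref{eq:floor} applies. So let $K=K_l<2^J$.

\textbf{Penalized transport:} For $\Lambda>0$ let
\[
T_\Lambda=\min\{\ip{d^z}{\sigma}+\Lambda(1-|\sigma|):\ \sigma\ge0,\ \sigma_1\le\nu,\ \sigma_2\le c^l\}.
\]
Let $u_\Lambda=1-|\sigma|$ be the unmatched mass of an optimal $\sigma$. Then $T_\Lambda\le\min\{\Lambda,f_l(\nu)\}$ and $T_{2\Lambda}\le T_\Lambda+\Lambda u_\Lambda$. For $\Lambda\ge R^z$ we have $T_\Lambda=f_l(\nu)$, as unmatched mass can be sent to spare capacity. With $\Lambda_j=2^jH^z$, it follows that
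\begin{equation}\label{eq:dyadic}
f_l(\nu)\le H^z+\sum_{0\le j<J}\Lambda_ju_{\Lambda_j}.
\end{equation}
Fix $\Lambda=\Lambda_j$ and its optimal $\sigma$. Duality gives $\alpha$ on $Z$ and $\beta\ge0$ on $X^l$ with $\alpha(y)-\beta(x)\le d(y,x)^z$. Equality holds on the support of $\sigma$. Moreover, $\alpha=\Lambda$ where $\sigma_1<\nu$, and $\beta=0$ where $\sigma_2<c^l$.

\textbf{Compare the potentials:} Consider \eqref{eq:LP} with $\lambda=\Lambda/C_1$. The input $l$ is not critical, so $\pi^l_1\ge\rho$ by (c). Put
\[
g=\beta-(1+\theta)\psi_l,\qquad b(w)=\min_{x':\,\pi^l(w,x')>0}g(x'),\qquad a(y)=\min_{w\in Z}\big(b(w)+3C_0d(y,w)^z\big),
\]
with $\min\emptyset=\infty$. If $\pi^l(w,x')>0$, then \eqref{eq:tri} and (a) give, for every $y\in Z$,
\begin{equation}\label{eq:star}
\alpha(y)\le\beta(x')+d(y,x')^z\le g(x')+(1+\theta)\phi_l(w)+C_0d(y,w)^z.
\end{equation}
Hence $a(y)\ge\Lambda-2\lambda$ wherever $\sigma_1(y)<\nu(y)$. If $\sigma(y,x)>0$, then $\alpha(y)=\beta(x)+d(y,x)^z$ and
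\[
\phi_l(w)\le\psi_l(x)+(1+\theta)d(y,x)^z+C_0d(y,w)^z .
\]
Substituting both in \eqref{eq:star} yields $a(y)\ge g(x)-3\theta d(y,x)^z$.

\textbf{Bound the unmatched mass:} Let $\gamma=3\cdot2^{z-1}C_0\lambda$, so that $\Lambda=2\lambda+\gamma L\le\gamma(L+1)$. The function $\Phi(s)=\min\{1,\exp(s/\gamma-L)\}$ is nondecreasing and $(1/\gamma)$-Lipschitz. It satisfies $\Phi(\Lambda-2\lambda)=1$, and $\Phi(s+v)\le\Phi(s)\exp(v/\gamma)$ for $v\ge0$. So Lemma \ref{lem:dom} applies to $A=\Phi\circ a$ and $B=\Phi\circ b$. The two lower bounds on $a$ give
\[
\ip A\nu\ge u_\Lambda+\ip{\Phi\circ g}{\sigma_2}-3\theta f_l(\nu)/\gamma .
\]
We have $\pi_1^l\ge\rho$ and $\pi^l_2\le c^l$, and $g\le0$ wherever $\sigma_2<c^l$. Therefore
\[
\ip B\rho\le\ip{\Phi\circ g}{c^l}\le\ip{\Phi\circ g}{\sigma_2}+n\exp(-L).
\]
Combining these with Lemma \ref{lem:dom},
\[
\Lambda u_\Lambda\le2C_1KF(\nu)+3\theta(L+1)f_l(\nu)+n\Lambda\exp(-L).
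\]
Insert this in \eqref{eq:dyadic}. Since $3\theta(L+1)J\le1/2$ and $\sum_{j<J}\Lambda_j\le2R^z$, we obtain $f_l(\nu)\le4C_1JKF(\nu)+3H^z$. The lemma follows from $C_1=O(L^{2z-1})$ and \eqref{eq:floor}.
\end{proof}

\subsection{The Case $z=1$}

\begin{proof}[Proof of Lemma \ref{lem:heavy}]
Let $g_{le}=h_e\,(\ip{\chi_e}{\nu-c^l})_+\le h_e$ and $G_e=\xi h_e+\sum_l\omega_lg_{le}$. Apply \eqref{eq:KR} and \eqref{eq:cells} at each scale to the cells with $g_{le}>0$. This gives $\sum_eg_{le}\le12L^3f_l(\nu)$. By \eqref{eq:floor}, $\sum_eG_e\lesssim F(\nu)$. Every input $k$ counted in $\omega_{le}$ has $g_{ke}\ge g_{le}$, so $g_{le}\le G_e/(\omega_{le}+\xi)$. Let $A_k$ consist of the points $y_e$ of the $k-1$ cells with largest $G_e$ (all cells, if there are fewer). Every other cell has $G_e\lesssim F(\nu)/k$.

For $\psi\in\Lip$, put $\psi^h=(\psi-3h)_+$ and $b_e=\psi^{h_e}(y_e)-\psi^{2h_e}(y'_e)$. Then $0\le b_e\le\min\{6h_e,\psi(y_e)\}$. We claim that
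\[
\sum_eb_e\chi_e\le\psi\ \text{ on }\X,\qquad\sum_eb_e\chi_e\ge\psi-4H\ \text{ on }Z.
\]
Fix $x\in\X$. Independently for each scale $h$, let $Y_h$ equal $y_C$ with probability $\chi_C(x)$, $C\in\mathcal C_h$, and equal $x$ with the remaining probability. As $d(Y_h,x)\le h$, the differences $\psi^h(Y_h)-\psi^{2h}(Y_{2h})$ are nonnegative. They sum to $\psi^H(Y_H)\in[\psi(x)-4H,\psi(x)]$. The expectation of this sum is at least $\sum_eb_e\chi_e(x)$, with equality for $x\in Z$. This proves the claim.

If $\psi$ vanishes on $A_k$ and $k\le n$, we conclude that
\[
\ip\psi{\nu-c^l}\le4H+6\sum_{e:\,y_e\notin A_k}g_{le}\lesssim B_lF(\nu)/k.\qedhere
\]
\end{proof}

Lemma \ref{lem:heavy} will let us replace a dual solution by a maximum of few cones. We next compress a signed measure against all such functions. For $A'\subseteq A\subseteq Z$ and $u\in[0,R]^A$, let
\[
\phi_u=\max_{a\in A}(u_a-d(a,\cdot))_+,\qquad\phi'_u=\max_{a\in A'}(u_a-d(a,\cdot))_+,\qquad\psi_u=\phi_u-\phi'_u,
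\]
where an empty maximum is $0$. For a signed measure $x$ and a function $\psi\ge0$, let
\[
N_x(\psi)=\sup\{|\ip\chi x|:\ \chi\in\Lip,\ \chi\le\psi\}.
\]

\begin{lemma}\label{lem:sketch}
Let $1\le k\le\min\{n,M\}$ and $|A|\le2k$. There is a family of $\exp(ML^{O(1)})$ functions on $[0,R]^A$ with the following property. For every difference $x$ of two probability measures on $Z$, some member $g$, called the sketch of $x$, satisfies
\[
|\ip{\psi_u}x-g(u)|\lesssim H+\sqrt{\frac kMN_x(\phi_u)N_x(\psi_u)}+\frac kMN_x(\phi_u)\qquad\text{for all }u.
\]
The hidden factors do not depend on $M$.
\end{lemma}

\begin{proof}
We have $N_x\le2R$, and $N_x$ is $2$-Lipschitz in the supremum norm (replace $\chi$ by $(\chi-s)_+$). Rounding $u$ to multiples of $H^2/R$ thus changes $\ip{\psi_u}{x}$ and the stated bound by $O(H)$. So we only consider such grid points $u$. Each coordinate has $2^{O(L)}$ values.

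\textbf{Expand in cells:} Put
\[
\psi_u^h=(\phi_u-\max\{\phi_u',3h\}-3h)_+,\qquad b_e(u)=\psi_u^{h_e}(y_e)-\psi_u^{2h_e}(y'_e),\qquad x_e=\ip{\chi_e}x .
\]
The function $\psi_u$ is $2$-Lipschitz and $\psi_u-6h\le\psi^h_u\le\psi_u$. Hence $|b_e(u)|\le18h_e$. On $Z$ the sum $\sum_eb_e(u)\chi_e$ telescopes to $\sum_{C\in\mathcal C_H}\psi^H_u(y_C)\chi_C$, so
\[
\ip{\psi_u}x=\sum_eb_e(u)x_e\pm O(H).
\]
Say that $a\in A$ \emph{reaches} $e$ if $u_a-d(a,y_e)>3h_e$. The coefficient $b_e(u)$ is determined by the points that reach $e$ and their values $u_a$. Indeed, any other cone is at most $3h_e$ at $y_e$ and at most $6h_e$ at $y'_e$.

If $e$ is reached, then $\phi_u\ge h_e$ wherever $\chi_e>0$. If $b_e(u)\ne0$, then $\psi_u(y_e)>3h_e$ or $\psi_u(y_e')>6h_e$, so $\psi_u\ge h_e$ wherever $\chi_e>0$. Apply \eqref{eq:cells} separately to each scale and each sign of $x_e$. This gives
\begin{equation}\label{eq:local}
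\sum_{e\text{ reached}}h_e|x_e|\lesssim N_x(\phi_u),\qquad\sum_e|b_e(u)x_e|\lesssim N_x(\psi_u).
\end{equation}

\textbf{Sample the cells:} Discard the cells with $h_e|x_e|<H/|E|$, at a cost of $O(H)$. Divide the others into $O(L^2)$ buckets, each with a common scale and with $h_e|x_e|\in[w,2w)$ for a common $w$. We peel each bucket in rounds, much as in cut sparsification \cite{FHHP}. In a round, each $a\in A$ in turn removes a remaining cell with $y_e$ nearest to $a$. Block $i\ge0$ consists of the cells removed in rounds $2^i,\dots,2^{i+1}-1$.

Keep each cell of block $i$ independently with probability $q=\min\{1,M/(k2^i)\}$, and give it the value $x_e/q$. A block keeps at most $2M$ cells in expectation. There are $O(L^3)$ blocks in all.

Consider a block with $q<1$, so $i\ge1$. Suppose that exactly $j$ points of $A$ reach a cell of this block. Each of them also reaches the $2^i-1$ cells that it removed before round $2^i$. By \eqref{eq:local}, $j2^iw\lesssim N_x(\phi_u)$, that is,
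\[
jw/q\lesssim(k/M)N_x(\phi_u).
\]
If $j=0$, all coefficients in the block vanish. For each $j\ge1$, there are $\exp(O(jL))$ possible coefficient vectors on the block. For each vector, the sampled terms are $O(w/q)$, and their total variance is $O(w/q)\sum_{e\in\text{block}}|b_e(u)x_e|$. Apply Bernstein's inequality, \eqref{eq:local} and a union bound. With probability at least $3/4$, the error in every block and for every $u$ is
\[
\lesssim\sqrt{(jw/q)N_x(\psi_u)}+jw/q .
\]
With probability at least $3/4$, only $O(ML^3)$ cells are kept. Fix an outcome with both properties.

Round the kept values to multiples $\tilde x_e$ of $2^{-L}/|E|$, at a further cost of $O(H)$. Let $g(u)=\sum_{e\text{ kept}}b_e(u)\tilde x_e$. Each pair $(e,\tilde x_e)$ is specified by $O(L)$ bits, which bounds the size of the family.
\end{proof}

\begin{lemma}\label{lem:step}
Let $t\ge H$, let $M\le n$ be a power of two, and let $\mathcal U$ be a set of probability measures on $Z$ with $F\le t$. Put $U_l=s_l^0t$ and $v_l=\max\{U_l/M,\sup_{\mathcal U}f_l\}$. Then $\mathcal U$ can be split into $\exp(ML^{O(1)})$ parts such that, on each part, every $f_l$ has oscillation $\lesssim\delta_l:=\sqrt{v_lU_l/M}$.
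\end{lemma}

\begin{proof}
First split $\mathcal U$ according to the sets $A_1,A_2,A_4,\dots,A_M$ of Lemma \ref{lem:heavy}. This makes $\exp(O(ML))$ parts. Below, $k$ ranges over powers of two.

For each $\nu$ and $l$, fix a maximizer $\phi\in\Lip$ in \eqref{eq:KR}. Put
\[
\phi_k=\max_{a\in A_k}(\phi(a)-d(a,\cdot))_+,\qquad\psi_k=\phi_{2k}-\phi_k .
\]
Then $0=\phi_1\le\phi_2\le\dots\le\phi$, and $\phi_k=\phi$ on $A_k$. Lemma \ref{lem:heavy}, applied to $(\phi-\phi_k)/2$, gives
\begin{equation}\label{eq:cones}
f_l(\nu)-2U_l/k\le\ip{\phi_k}{\nu-c^l}\le f_l(\nu).
\end{equation}
Since $v_l\le U_l$, we have $H\le U_l/M\le\delta_l\le U_l$. Let $k_l\le M$ be the largest power of two not exceeding $U_l/\delta_l$. Then $U_l/k_l\le2\delta_l$ and $k_lv_l/M\le\delta_l$. For a part $\mathcal V$, define
\[
\Delta_l(\mathcal V)=\sup_{\nu,\nu'\in\mathcal V}\sum_{k<k_l}|\ip{\psi_k}{\nu-\nu'}|,
\]
where the $\psi_k$ belong to $(\nu,l)$. By \eqref{eq:KR} and \eqref{eq:cones}, $f_l$ has oscillation at most $\Delta_l(\mathcal V)+4\delta_l$ on $\mathcal V$. Initially $\Delta_l\le2R$. It therefore suffices to split any part $\mathcal V$ into $\exp(ML^{O(1)})$ parts $\mathcal V'$ with
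\begin{equation}\label{eq:halve}
\Delta_l(\mathcal V')\le\Delta_l(\mathcal V)/2+L^{O(1)}\delta_l\qquad\text{for all }l,
\end{equation}
and to repeat this $O(L)$ times.

\textbf{Bound the local norms:} Fix $l$, $\nu\in\mathcal V$ and $k<k_l$. We drop the index $l$ from $U,v,\delta,c$, and write $\Delta=\Delta_l(\mathcal V)$. Let $\nu'\in\mathcal V$, and let $\chi\in\Lip$ satisfy $\chi\le\psi_k$. Both $\chi$ and $(\psi_k-\chi)/3$ lie in $\Lip$ and vanish on $A_k$. Also, \eqref{eq:cones} gives $\ip{\psi_k}{c-\nu}\le U/k$. Hence $\ip\chi{\nu'-c}\le U/k$, and
\[
\ip\chi{c-\nu'}=\ip{\psi_k}{c-\nu}+\ip{\psi_k}{\nu-\nu'}+\ip{\psi_k-\chi}{\nu'-c}\le4U/k+\Delta .
\]
Next let $\chi\in\Lip$ satisfy $\chi\le\phi_{2k}$. We have
\[
\ip{\phi_{2k}}{c-\nu}=\ip{\phi-\phi_{2k}}{\nu-c}-f_l(\nu)\le v,\qquad|\ip{\phi_{2k}}{\nu-\nu'}|\le\Delta .
\]
The same decomposition, now with \eqref{eq:KR}, gives $\ip\chi{\nu'-c}\le v$ and $\ip\chi{c-\nu'}\le3v+\Delta$. Thus every difference $x$ of two members of $\mathcal V$ satisfies
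\[
N_x(\psi_k)\le5U/k+\Delta,\qquad N_x(\phi_{2k})\le4v+\Delta .
\]
Using $vU/M=\delta^2$, $U/M\le\delta$, $kv/M\le\delta$ and $k\le M$, we get
\begin{equation}\label{eq:norms}
\frac kMN_x(\phi_{2k})N_x(\psi_k)\le20(\delta+\Delta)^2,\qquad\frac kMN_x(\phi_{2k})\le4(\delta+\Delta).
\end{equation}

\textbf{Refine:} Fix $\rho\in\mathcal V$ and $\Theta\ge1$. For each $k<M$, apply Lemma \ref{lem:sketch} to $A_k\subseteq A_{2k}$, with $\Theta M$ in place of $M$. Classify the members $\nu'\in\mathcal V$ by the sketches of $\nu'-\rho$. If $\nu$ and $\nu'$ have the same sketches, then \eqref{eq:norms} gives
\[
|\ip{\psi_k}{\nu-\nu'}|\lesssim H+\Theta^{-1/2}(\delta+\Delta)\qquad(k<k_l).
\]
Sum over $k$, and take $\Theta$ to be a sufficiently large fixed power of $L$. This proves \eqref{eq:halve}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
By Lemma \ref{lem:Z}, $F(\nu^Z)\le10t$ and $|f_l(\nu)-f_l(\nu^Z)|\le9t$. Apply Lemma \ref{lem:step} to the measures $\nu^Z$ with $M=1$, then to each resulting part with $M=2$, and so on up to $M=2^I$. This gives nested partitions with $\log|\cA_j|\lesssim2^j$.

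Fix $\nu$ and $l$, and let $V_j$ be the supremum of $f_l$ over the $j$-th part containing $\nu^Z$. For a suitable $\Lambda=L^{O(1)}$, put $\varepsilon_j=\Lambda2^{-j}s_l^0t$ and $V_{-1}=10s_l^0t\le\varepsilon_{-1}$. The oscillation of $f_l$ on the $j$-th part is then at most $\sqrt{V_{j-1}\varepsilon_j}+\varepsilon_j$. Hence
\[
V_j\le f_l(\nu^Z)+V_{j-1}/4+2\varepsilon_j ,
\]
and induction gives $V_j\le2f_l(\nu^Z)+4\varepsilon_j$.

Since $s^0_l\ge n\ge2^j$, we have $t\le\varepsilon_j$. So for $\nu,\nu'$ whose projections lie in one $j$-th part,
\[
|f_l(\nu)-f_l(\nu')|=O\Big(\sqrt{f_l(\nu)\varepsilon_j}+\varepsilon_j\Big).
\]
This is the claim when $f_l(\nu)+f_l(\nu')\ge\varepsilon_j$. Otherwise, the claim follows from $|f_l(\nu)-f_l(\nu')|\le f_l(\nu)+f_l(\nu')$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AC} M. Agueh and G. Carlier, \emph{Barycenters in the Wasserstein space}, SIAM J. Math. Anal., 43 (2011).
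\bibitem{Alt} D. Altman, \emph{On Szemer\'edi's theorem with differences from a random set}, Acta Arith., 195 (2020).
\bibitem{AP} B. Awerbuch and D. Peleg, \emph{Sparse partitions}, FOCS, 1990.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{BCJ} V. Braverman, V. Cohen-Addad, S. H.-C. Jiang, R. Krauthgamer, C. Schwiegelshohn, M. B. Toftrup, and X. Wu, \emph{The power of uniform sampling for coresets}, FOCS, 2022.
\bibitem{BDG} J. Bri\"et, Z. Dvir, and S. Gopi, \emph{Outlaw distributions and locally decodable codes}, arXiv:1609.06355.
\bibitem{FL} D. Feldman and M. Langberg, \emph{A unified framework for approximating and clustering data}, STOC, 2011.
\bibitem{FHHP} W. S. Fung, R. Hariharan, N. J. A. Harvey, and D. Panigrahi, \emph{A general framework for graph sparsification}, STOC, 2011.
\bibitem{ISZ} Z. Izzo, S. Silwal, and S. Zhou, \emph{Dimensionality reduction for Wasserstein barycenter}, NeurIPS, 2021.
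\bibitem{JLLS} A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford, \emph{Sparsifying sums of norms}, FOCS, 2023.
\bibitem{JTMF} I. Jubran, M. Tukan, A. Maalouf, and D. Feldman, \emph{Sets clustering}, ICML, 2020.
\bibitem{LS} M. Langberg and L. J. Schulman, \emph{Universal $\epsilon$-approximators for integrals}, SODA, 2010.
\bibitem{LN} J. R. Lee and A. Naor, \emph{Extending Lipschitz functions via random metric partitions}, Invent. Math., 160 (2005).
\bibitem{LV} J.-H. Lin and J. S. Vitter, \emph{Approximation algorithms for geometric median problems}, Inform. Process. Lett., 44 (1992).
\bibitem{NN} S. Narayanan and J. Nelson, \emph{Optimal terminal dimensionality reduction in Euclidean space}, STOC, 2019.
\bibitem{NGC} S. Nietert, Z. Goldfeld, and R. Cummings, \emph{Outlier-robust optimal transport: duality, structure, and statistical analysis}, AISTATS, 2022.
\bibitem{PSSW} M. Prabhu, C. Schwiegelshohn, S. Shyam, and E. Waingarten, \emph{Coresets for capacitated clustering via dual concentration}, arXiv:2611.09600.
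\bibitem{Rud} M. Rudelson, \emph{Random vectors in the isotropic position}, J. Funct. Anal., 164 (1999).
\bibitem{WHYZ} X. Wang, J. Huang, Q. Yang, and J. Zhang, \emph{On robust Wasserstein barycenter: the model and algorithm}, arXiv:2312.15762.
\bibitem{YD} Q. Yang and H. Ding, \emph{Approximate algorithms for $k$-sparse Wasserstein barycenter with outliers}, IJCAI, 2024.
\end{thebibliography}
\end{document}
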